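# Two-variable fragments of probabilistic team logics with negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probabilistic team logics with the Boolean negation when the number of variables is bounded. On finite structures whose relations are at most binary, every second-order sentence is equivalent to a sentence with two variables, whether the logic uses marginal identity, independence, or entropy atoms. For marginal identity atoms, the two-variable sentences capture exactly the polynomial hierarchy on these structures, and further variables add nothing. We also prove unconditional lower bounds on the nesting of negations. For every fixed number $k\ge2$ of variables, the negation-depth hierarchy is strict for formulas with marginal identity atoms or with independence atoms, and in the first case it is infinite even for sentences. Finally, model checking with $k$ variables is $\mathsf{AEXPTIME}[\mathrm{poly}]$-complete for marginal identity atoms, and polynomial-time equivalent to the theory of the real field for independence atoms.

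## 1 Introduction

Probabilistic team semantics evaluates formulas in probability distributions on assignments [7]. Its atoms can state that variables are identically distributed ($\approx$) or conditionally independent ($\perp\!\!\!\perp_{\mathrm c}$), and the resulting logics are closely tied to computation over the reals [12, 14].

Hannula, Hirvonen, Kontinen, Mahmood, Meier and Virtema [11] studied these logics in the presence of the Boolean negation $\sim$, and introduced entropy atoms. They proved that $\mathrm{FO}(\perp\!\!\!\perp_{\mathrm c},\sim)$ is as expressive as $\mathrm{SO}_{\mathbb R}(+,\times)$, that is, second-order logic with quantifiers over real-valued functions. They also showed that its model checking problem is $\mathsf{AEXPTIME}[\mathrm{poly}]$-hard and that its finite satisfiability problem is $\mathsf{RE}$-complete. Bläser et al. [4] later determined the complexity of model checking without negation. The translation in [11] spends a fresh tuple of variables on each second-order quantifier, and the hardness proof there spends one variable on each proposition. It is natural to ask how many variables these results need.

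For relational teams, bounding the number of variables is a serious restriction. Relational team logic with negation and dependence atoms corresponds to second-order logic [15]. However, a relational team in $k$ variables over $n$ elements consists of only $n^k$ bits, so a $k$-variable sentence can be evaluated in space $O(n^k)$. Lück [16] showed that model checking for relational $\mathrm{FO}(\sim)$ drops from $\mathsf{AEXPTIME}[\mathrm{poly}]$ to $\mathsf{PSPACE}$ when the number of variables is bounded, and that satisfiability is decidable for two variables. We know of no earlier results of this kind for probabilistic teams.

In this paper we show that, for probabilistic teams, two variables already give all of ordinary second-order logic over at most binary vocabularies, as well as both hardness results above. Two is optimal, since a one-variable sentence cannot tell whether a simple graph has an edge. The cost is paid in nested negations, and we prove that this cost is unavoidable. In particular, we obtain a two-variable logic that captures the polynomial hierarchy on graphs and whose own alternation hierarchy is provably infinite.

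The main construction uses the columns of a two-variable team as a write-once memory, in which a register is recognised by the number of times it is repeated. The other ingredients are classical. We use the iteration trick of Fischer and Rabin [9], von Staudt's encoding of arithmetic by collinearity, and a degree argument in the manner of Davenport and Heintz [6] and Cucker [5].

Table 1 collects the results.

| Logic, $k\ge2$ fixed | Sentences, relations at most binary | Negation-depth hierarchy | Model checking |
|---|---|---|---|
| $\mathrm{FO}^k(\approx,\sim)$ | exactly $\mathrm{SO}$ (Thm. 4) | infinite for sentences (Thm. 15), strict for formulas (Cor. 17) | $\mathsf{AEXPTIME}[\mathrm{poly}]$-complete (Thm. 18) |
| $\mathrm{FO}^k(\perp\!\!\!\perp_{\mathrm c},\sim)$ | at least $\mathrm{SO}$ and monadic $\mathrm{SO}_{\mathbb R}(+,\times)$ (Thm. 4) | strict for formulas (Cor. 17) | equivalent to the theory of the real field (Thm. 18) |
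| $\mathrm{FO}^k(\mathrm H,\sim)$ | at least $\mathrm{SO}$ (Thm. 13) | not studied | not studied |

**Table 1.** Results of this paper. All structures are finite.

## 2 Preliminaries

Structures are finite and relational, and equality is always available. We write $n$ for the size of the universe $A$ of a structure $\mathcal A$. A vocabulary is *binary* if its relation symbols have arity at most two.

Ordinary second-order logic is denoted by $\mathrm{SO}$. An isomorphism-closed class of structures is $\mathrm{SO}$-definable if and only if it belongs to the polynomial hierarchy $\mathsf{PH}$ [8, 20]. The class $\mathsf{AEXPTIME}[\mathrm{poly}]$ is alternating exponential time with polynomially many alternations. Hardness for it refers to polynomial-time many-one reductions.

### 2.1 Probabilistic team semantics

A *team* over a finite set $V$ of variables is a function $\mathbb X\colon A^V\to\mathbb R_{\ge0}$. The total weight of the assignments that map $\mathbf x$ to $\mathbf a$ is written $|\mathbb X_{\mathbf x=\mathbf a}|$. In a given structure, $\mathbb X$ satisfies

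- a first-order literal, if every assignment of positive weight satisfies it;
- $\mathbf x\approx\mathbf y$, if $|\mathbb X_{\mathbf x=\mathbf a}|=|\mathbb X_{\mathbf y=\mathbf a}|$ for all $\mathbf a$;
- $\mathbf y\perp\!\!\!\perp_{\mathbf x}\mathbf z$, if $|\mathbb X_{\mathbf{xy}=s(\mathbf{xy})}|\,|\mathbb X_{\mathbf{xz}=s(\mathbf{xz})}|=|\mathbb X_{\mathbf{xyz}=s(\mathbf{xyz})}|\,|\mathbb X_{\mathbf x=s(\mathbf x)}|$ for all assignments $s$ (an empty $\mathbf x$ is omitted);
- ${\sim}\phi$, if it does not satisfy $\phi$;
- $\phi\wedge\psi$, if it satisfies both $\phi$ and $\psi$;
- $\phi\vee\psi$, if $\mathbb X=\mathbb Y+\mathbb Z$ for teams $\mathbb Y$ satisfying $\phi$ and $\mathbb Z$ satisfying $\psi$;
- $\exists x\phi$, if $\phi$ holds in some team over $V\cup\{x\}$ with the same marginal on $V\setminus\{x\}$ as $\mathbb X$;
- $\forall x\phi$, if $\phi$ holds in the unique such team whose weights do not depend on the value of $x$.

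Satisfaction is invariant under positive scaling, so nonzero teams may be read as distributions. These are the unnormalised clauses used in [11, Lemma 23]. In particular, one part of a split may be the zero team. Satisfaction depends only on the marginal on the free variables (*locality*, [11, Prop. 1]). A sentence is true if it holds in a nonzero team over $\emptyset$.

We write $\mathrm{FO}(C)$ for first-order logic extended by the atoms and connectives in $C$. Its fragment $\mathrm{FO}^k(C)$ uses only the variables $x_1,\dots,x_k$, which may be requantified. We put $x=x_1$ and $y=x_2$. The *negation depth* of a formula is the maximal nesting depth of $\sim$ in it. The *Boolean disjunction* $\phi_1\mathbin{\dot\vee}\cdots\mathbin{\dot\vee}\phi_r$ abbreviates ${\sim}({\sim}\phi_1\wedge\cdots\wedge{\sim}\phi_r)$.

### 2.2 Real arithmetic

We use three known results.

- **(R1)** For fixed $\omega$, truth of prenex sentences of $(\mathbb R,+,\le,0,1)$ with $\omega$ quantifier blocks is in $\mathsf{PH}$ [19].
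- **(R2)** The theory of $(\mathbb R,+,\le,0,1)$ is in $\mathsf{AEXPTIME}[\mathrm{poly}]$ [3]. The theory of the real field is in $\mathsf{EXPSPACE}$ [2, 18].
- **(R3)** Consider a prenex formula over the real field with $\omega$ blocks of at most $\ell$ variables and with polynomials of degree at most two. It has a quantifier-free equivalent whose polynomials have degree at most $2^{(c\ell)^\omega}$, for an absolute constant $c$ [1, Thm. 14.16].

The next lemma keeps track of the quantifier blocks in the translations of [10, Thm. 17] and [11, Lemma 23].

**Lemma 1.** *Fix $k$. Given $\mathcal A$ and $\phi\in\mathrm{FO}^k(\approx,\perp\!\!\!\perp_{\mathrm c},\sim)$ of negation depth $d$, one can compute in polynomial time a prenex formula of real arithmetic that defines the weight vectors of the teams satisfying $\phi$ in $\mathcal A$. It has at most $d+1$ blocks of $O(|\phi|n^k)$ variables. Its polynomials have degree at most two, and it does not use multiplication if $\phi$ has no independence atoms.*

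*Proof.* Represent a team by at most $n^k$ real variables. Literals and marginal identity atoms are systems of linear equations, and independence atoms are systems of quadratic equations. Each of $\vee$, $\exists$ and $\forall$ existentially quantifies at most $2n^k$ new weights, subject to linear constraints. The connectives $\wedge$ and $\sim$ become conjunction and negation. To obtain the prenex form, put into block $i+1$ the variables introduced under exactly $i$ negations. ∎

## 3 Monadic metafinite logics

The logic $\mathrm{MSO}(+)$ extends first-order logic, with its Tarski semantics, by quantifiers over unary functions $f\colon A\to(0,1]$ and by atoms $f(a)+g(b)=h(c)$. The logic $\mathrm{MSO}(+,\times)$ also has atoms $f(a)\times g(b)=h(c)$. We use $a,b,c,o$ for the first-order variables of these logics.

Both logics can quantify over numbers $r,s,t\in(0,1]$, by evaluating a function at an element fixed at the outset. We have $r<s$ if and only if $\exists t\,(r+t=s)$, so equality of numbers and the constants $1$ and $\frac12$ are definable. By existentially quantifying an injective function at the outset, we obtain a linear order on $A$. We use it to identify $A$ with $\{0,\dots,n-1\}$.

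**Lemma 2.** *Suppose that the graph of $T\colon(0,1]\to(0,1]$ is definable in one of these logics. For every $j\ge0$, that logic has formulas with $O(j+1)$ symbols expressing $s=T^{n^j}(r)$ and $t=T^{bn^j}(r)$, where exponents denote iteration and $b\in A$.*

*Proof.* Let $\theta_0(r,s)$ define $T$, and let $\theta_{j+1}(r,s)$ be
$$\exists f\Big(f(0)=r\wedge\forall a\,\exists r's'\big(r'=f(a)\wedge(a<n-1\to s'=f(a+1))\wedge(a=n-1\to s'=s)\wedge\theta_j(r',s')\big)\Big).$$
By induction, $\theta_j$ expresses $s=T^{n^j}(r)$, and the only possible witness in $\theta_{j+1}$ is $f(a)=T^{an^j}(r)$. For the second formula, add the conjunct $f(b)=t$ inside the scope of $\exists f$ and quantify $s$ existentially. ∎

Recall that $\mathrm{SO}_{\mathbb R}(+,\times)$ quantifies over functions $A^\ell\to\mathbb R$ and has polynomial equations between their values as atoms [11]. Its *monadic* fragment has $\ell\le1$. We consider sentences without free function symbols.

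**Proposition 3.** *There are polynomial-time translations of $\mathrm{SO}$-sentences into equivalent $\mathrm{MSO}(+)$-sentences, and of monadic $\mathrm{SO}_{\mathbb R}(+,\times)$-sentences into equivalent $\mathrm{MSO}(+,\times)$-sentences.*

*Proof.* Let $T(r)=2r$ for $r\le\frac12$, and $T(r)=2r-1$ otherwise. This map is definable in $\mathrm{MSO}(+)$. A number $r$ determines the $\ell$-ary relation
$$R_r=\big\{(a_0,\dots,a_{\ell-1}) : T^{a_0+a_1n+\dots+a_{\ell-1}n^{\ell-1}}(r)>\tfrac12\big\}.$$
Since $T$ maps each of $(0,\frac12]$ and $(\frac12,1]$ onto $(0,1]$, every $\ell$-ary relation has this form. Replace each quantifier over a relation by a quantifier over a number, and express membership in $R_r$ by $\ell$ applications of Lemma 2.

For the second claim, first unnest the numerical terms. Represent a real number as $(r-s)/t$ with $r,s,t\in(0,1]$. Equality, addition and multiplication of reals then become fixed equations $P=Q$ between polynomials with positive integer coefficients. Such an equation holds if and only if, for some $\varepsilon\in(0,1]$, both $\varepsilon P$ and $\varepsilon Q$ can be evaluated inside $(0,1]$ and have the same value. ∎

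## 4 Expressing second-order logic with two variables

In this section we prove the main expressivity result.

**Theorem 4.** *The following hold for sentences over finite structures of a binary vocabulary.*

1. *$\mathrm{FO}^2(\approx,\sim)\equiv\mathrm{FO}(\approx,\sim)\equiv\mathrm{SO}$. In particular, $\mathrm{FO}^2(\approx,\sim)$ captures $\mathsf{PH}$.*
2. *Every sentence of $\mathrm{SO}$ or of monadic $\mathrm{SO}_{\mathbb R}(+,\times)$ is equivalent to a sentence of $\mathrm{FO}^2(\perp\!\!\!\perp_{\mathrm c},\sim)$.*

*The translations from $\mathrm{SO}$ are computable.*

We treat the two atoms in parallel. In the *additive case* we translate $\mathrm{MSO}(+)$ into $\mathrm{FO}^2(\approx,\sim)$. In the *multiplicative case* we translate $\mathrm{MSO}(+,\times)$ into $\mathrm{FO}^2(\perp\!\!\!\perp_{\mathrm c},\sim)$. Most of the work goes into the following statement.

**Theorem 5.** *In either case, given a sentence $\psi$ of the monadic logic over a binary vocabulary, one can compute in polynomial time a two-variable sentence and a number $n_0=O(|\psi|^2)$ such that the two sentences agree on all structures with more than $n_0$ elements.*

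### 4.1 Counting rows and columns

We regard a team over $\{x,y\}$ as an $n\times n$ matrix, with rows indexed by the values of $x$ and columns by the values of $y$. Each formula below also has a version with $x$ and $y$ interchanged.

Let $\mathrm{const}(x)$ be $x\perp\!\!\!\perp x$ in the multiplicative case, and ${\sim}\exists y(x\approx y\wedge{\sim}\,x=y)$ in the additive case. Both say that at most one row is nonzero. For the second formula, note that if $x$ is not constant, then an independent copy of $x$ is a witness for $y$.

For $m\ge1$, let $[\#x\le m]$ be the $m$-fold disjunction $\mathrm{const}(x)\vee\cdots\vee\mathrm{const}(x)$, and let $[\#x\le0]$ be $\neg x=x$. For $m\geq 1$, put
$$\begin{aligned}
[\#x=m]&:=[\#x\le m]\wedge{\sim}[\#x\le m-1],\\
[\#x=n]:=[\#x\ge n]&:={\sim}\exists y(\mathrm{const}(y)\wedge\neg x=y),\\
[\#x\ge n-m]&:=\exists y\big((x=y\vee[\#y\le m])\wedge[\#y\ge n]\big),\\
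[\#x=n-m]&:=[\#x\ge n-m]\wedge{\sim}[\#x\ge n-(m-1)].
\end{aligned}$$
These formulas do not depend on $n$. They count the nonzero rows as their names suggest, the last two provided that $n>m$. Indeed, a diagonal matrix plus $m$ further columns can have all $n$ columns nonzero only if at least $n-m$ rows are nonzero. Conversely, if at most $m$ rows are zero, one can put part of the weight of each row on the diagonal and spread the rest over the columns indexed by the zero rows.

A *size* is a positive integer or an expression $n-m$ with $m\ge0$. For sizes $\rho,\kappa$, let $\mathrm{sh}(\rho,\kappa):=[\#x=\rho]\wedge[\#y=\kappa]$.

We use the following observation throughout. If $\mathbb X=\mathbb Y_1+\dots+\mathbb Y_r$, and the numbers of nonzero columns of the $\mathbb Y_i$ add up to that of $\mathbb X$, then each column of $\mathbb X$ goes entirely to one $\mathbb Y_i$. We call such a split *exact*. The same applies to rows.

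### 4.2 Comparing columns

A vector in $\mathbb R_{\ge0}^A$ is *positive* if its support is $A$, and a *point at $a$* if its support is $\{a\}$. We write $\mathbf 1$ for the all-ones vector and $\delta_a$ for the unit vector at $a$.

- In the additive case, a vector is *admissible* if it is positive or a point. Two vectors are *equivalent* if they are equal.
- In the multiplicative case, every nonzero vector is *admissible*. Two vectors are *equivalent* if they are proportional.

In the next lemma, all sizes have value at least three and $\kappa_1+\dots+\kappa_r$ is again a size.

**Lemma 6.** *There are two-variable formulas with the following meanings.*

1. *$\mathrm{Eq}_\kappa$: there are exactly $\kappa$ nonzero columns, and they are admissible and equivalent.*
2. *$\mathrm{Pat}(\kappa_1,\dots,\kappa_r)$: the nonzero columns are admissible and form exactly $r$ equivalence classes, of sizes $\kappa_1,\dots,\kappa_r$.*

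*Proof.* In the multiplicative case, take $\mathrm{Eq}_\kappa:=[\#y=\kappa]\wedge x\perp\!\!\!\perp y$. The atom says that the matrix has rank at most one.

In the additive case, let $\mathrm{half}:=\exists x(\neg x=y\wedge x\approx y)$. If exactly two columns $b,b'$ are nonzero, a witness must be supported on $\{(b,b'),(b',b)\}$. It exists if and only if the two column sums agree. Hence, by exactness,
$$\mathrm{even}_\kappa:=[\#y=\kappa]\wedge{\sim}\big(([\#y=2]\wedge{\sim}\mathrm{half})\vee[\#y=\kappa-2]\big)$$
says that there are $\kappa$ nonzero columns, all with the same sum. Let $\mathrm{Eq}_\kappa$ be
$$\big([\#x=1]\wedge\mathrm{even}_\kappa\big)\mathbin{\dot\vee}\Big(\mathrm{sh}(n,\kappa)\wedge{\sim}\big(([\#x=1]\wedge{\sim}\mathrm{even}_\kappa)\vee[\#x=n-1]\big)\Big).$$
The first alternative covers points. The second says that every row is nonzero and constant across the $\kappa$ nonzero columns, so it covers positive vectors.

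For the second claim, let
$$\mathrm{Part}(\kappa_1,\dots,\kappa_r):=[\#y=\kappa_1+\dots+\kappa_r]\wedge(\mathrm{Eq}_{\kappa_1}\vee\dots\vee\mathrm{Eq}_{\kappa_r}).$$
The split is exact, so this says that the nonzero columns can be partitioned into blocks of equivalent admissible columns of the given sizes. To obtain $\mathrm{Pat}$, conjoin ${\sim}\mathrm{Part}$ for each list obtained by replacing two of the $\kappa_i$ by their sum. This excludes precisely the case of fewer than $r$ classes. ∎

### 4.3 Teams as memories

Let $U$ be the set of equivalence classes of admissible vectors that have a representative in $[0,1]^A$. We often identify a class with a representative.

Fix a number $M\ge1$ of registers, and put
$$m_i=M+3-i\quad(1\le i\le M),\qquad N_j=m_1+\dots+m_j,\qquad n_0=N_M+m_1.$$
Until the end of the proof of Theorem 5, assume $n>n_0$. Then $n\ge7$ and $n-N_j>m_1>\dots>m_M\ge3$.

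For $0\le j\le M$, let $\mathrm{Pat}_j:=\mathrm{Pat}(n-N_j,m_1,\dots,m_j)$. A *$j$-state* is a matrix with entries in $[0,1]$ that satisfies $\mathrm{Pat}_j$ and whose largest class consists of columns equal to $\mathbf 1$. These columns are called *blank*. The state *stores* the distinct elements $u_0,\dots,u_j$ of $U$, where $u_0=\mathbf 1$ and, for $i\ge1$, register $i$ holds the class $u_i$ that occurs $m_i$ times. For $j<M$, define
$$\mathsf W_j\phi:=[\#y=m_{j+1}]\vee(\mathrm{Pat}_{j+1}\wedge\phi).$$

**Lemma 7.** *Let $\mathbb X$ be a $j$-state storing $u_0,\dots,u_j$. Then $\mathbb X$ satisfies $\mathsf W_j\phi$ if and only if $\phi$ holds in some $(j+1)$-state obtained from $\mathbb X$ by replacing $m_{j+1}$ blank columns with representatives in $[0,1]^A$ of one element of $U\setminus\{u_0,\dots,u_j\}$.*

*Proof.* Any such replacement subtracts a team with exactly $m_{j+1}$ nonzero columns and leaves a $(j+1)$-state.

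Conversely, let $\mathbb X=\mathbb Z+\mathbb Y$, where $\mathbb Z$ has $m_{j+1}$ nonzero columns and $\mathbb Y$ satisfies $\mathrm{Pat}_{j+1}$. At least $n-N_{j+1}>m_1$ blank columns are unchanged. They must lie in the largest class of $\mathbb Y$, which has exactly $n-N_{j+1}$ members. Thus every changed column was blank and has left this class.

The columns holding $u_1,\dots,u_j$ are therefore unchanged. They lie in distinct non-blank classes of $\mathbb Y$, of sizes at least $m_1,\dots,m_j$. The available sizes are $m_1>\dots>m_{j+1}$, so by induction on $i$ the class of $u_i$ still has size $m_i$. The changed columns form the one remaining class. ∎

We make $U$ into a first-order structure $\mathcal U$, with the constant $\mathbf 1$ and the following relations:

- $S(u,v,w)$: the elements $u,v,w$ are distinct and have representatives with $u+v=w$;
- $\mathrm{Pos}(u)$: $u$ is positive;
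- $\mathrm{Same}(u,v)$: $u$ and $v$ are points at the same element;
- $R^\circ(u)$, for each relation symbol $R$: $R(a,\dots,a)$ holds for all $a$ in the support of $u$;
- in the additive case only, $\mathrm{Mass}(u,v)$: $u$ and $v$ have the same sum of entries.

**Lemma 8.** *Let $\chi$ be a first-order formula over $\mathcal U$ of quantifier rank $q$, with its free variables assigned to registers among $0,\dots,j$, and let $j+q\le M$. There is a two-variable formula that holds in a $j$-state if and only if $\chi$ holds of the stored elements. For fixed $\chi$, it has bounded negation depth and is computable in time polynomial in $M$.*

*Proof.* Write $\kappa_0=n-N_j$ and $\kappa_i=m_i$ for $i\geq 1$. For a nonempty proper subset $I$ of $\{0,\dots,j\}$, put
$$\mathsf{Sel}_I\phi:=\big(\mathrm{Pat}((\kappa_i)_{i\in I})\wedge\phi\big)\vee\mathrm{Pat}((\kappa_i)_{i\notin I}).$$
For the full set, put $\mathsf{Sel}_I\phi:=\phi$. The split is exact and divides the columns into $j+1$ blocks of equivalent columns. These must be the $j+1$ classes, and their sizes identify them. So $\mathsf{Sel}_I\phi$ evaluates $\phi$ on exactly the columns of the registers in $I$.

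The atoms $\mathrm{Pos}(u_i)$, $\mathrm{Same}(u_i,u_h)$ and $R^\circ(u_i)$ are now expressed by
$$\mathsf{Sel}_{\{i\}}[\#x=n],\qquad\mathsf{Sel}_{\{i,h\}}[\#x=1],\qquad\mathsf{Sel}_{\{i\}}R(x,\dots,x).$$
For $i\ne h$, the atom $\mathrm{Mass}(u_i,u_h)$ is expressed by $\mathsf{Sel}_{\{i,h\}}\mathrm{even}_{\kappa_i+\kappa_h}$. For distinct $i,h,l$, we claim that $S(u_i,u_h,u_l)$ is expressed by
$$\mathsf{Sel}_{\{i,h,l\}}\big(\mathrm{Eq}_{\kappa_i+\kappa_l}\vee\mathrm{Eq}_{\kappa_h+\kappa_l}\big).$$
If $S$ holds, split each column of register $l$ into its two summands. Conversely, suppose that a split exists, and let $u$ and $v$ be the column classes of its two parts. By counting, $\kappa_i$ columns occur only in the first part, $\kappa_h$ only in the second, and $\kappa_l$ in both. We have $u\ne v$, since otherwise at most two classes would occur. A shared column is then equivalent to neither $u$ nor $v$. The class sizes give $u=u_i$ and $v=u_h$, so the shared columns hold $u_l$. This proves the claim.

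The truth value of every remaining atom, including equality, is determined by the register numbers. Conjunction and negation are translated by $\wedge$ and $\sim$. Finally, $\exists v\chi'$ is translated as a Boolean disjunction of $j+2$ formulas. In $j+1$ of them, $v$ is assigned to an existing register. In the last, $v$ is assigned to register $j+1$ and $\mathsf W_j$ is applied. This is correct by Lemma 7.

The auxiliary formulas have size polynomial in $M$ and bounded negation depth, and the case distinctions multiply the size by at most $(M+2)^q$. ∎

### 4.4 Coding elements and functions

Lemma 7 only writes new elements of $U$, and the case distinctions in Lemma 8 are too costly for unbounded quantifier rank. We therefore give every object many codes. All components of a code will be positive.

- A *code for $a\in A$* is the class of $\mathbf 1-t\delta_a$ for some $0<t<1$. Equivalently, it is a positive $u$ with $S(u,p,\mathbf 1)$ for some point $p$ at $a$.
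- In the additive case, a *code for $f\colon A\to(0,1]$* is a pair of positive vectors $u,v$ with $f=u+v$.
- In the multiplicative case, a *code for $f$* consists of positive classes $u,v$ and codes for two elements $o,o'$, such that
$$f(a)=\frac{u(a)}{u(o)}\cdot\frac{v(a)}{v(o')}\qquad\text{for all }a\in A.$$

**Lemma 9.**

1. *Every element and every function has a code whose components are distinct and avoid any given finite subset of $U$.*
2. *Being a code is first-order definable in $\mathcal U$. So are, on codes, the numerical atoms of the monadic logic and the atoms $a=b$ and $R(a,\dots,a)$. The defining formulas do not depend on $\mathcal A$.*

*Proof.* (1) For an element, all but finitely many $t$ will do. In the additive case, code $f$ by $(tf,(1-t)f)$, again for all but finitely many $t\in(0,1)$.

In the multiplicative case, choose distinct $o,o',c$. Let $u(o')=f(o')$, $u(c)=t$, and $u(a)=1$ elsewhere, and let $v=f/u$. Then $u(o)=v(o')=1$, so the required identity holds. Since $u(c)/u(o)=t$ and $v(c)/v(o)=f(c)/(tf(o))$, all but finitely many $t$ give two distinct classes outside the given set. Then choose codes for $o$ and $o'$.

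(2) Represent elements of $A$ by points, with $\mathrm{Same}$ as equality. Codes for elements and the non-numerical atoms are then definable. It remains to interpret numbers with their operations, and to read numbers off positive vectors.

*Additive case.* The relation $u+v=w$ on $U$, without the requirement of distinctness, is defined by
$$\exists v_1v_2z\,\big(S(v_1,v_2,v)\wedge S(u,v_1,z)\wedge S(z,v_2,w)\big).$$
Indeed, if $u+v=w$, then $v_1=tv$ gives a witness for all but finitely many $t\in(0,1)$. Here $z$ is admissible because it has the same support as $w$.

Let the point $t\delta_a$ represent the number $t$. Then $\mathrm{Mass}$ defines equality of numbers, and addition of points at a common element defines addition and order. For positive $u$, some $z\in U$ satisfies $z+t\delta_a=u$ if and only if $t<u(a)$, because a vector with exactly one zero is not admissible. So $u(a)$ is the least $t$ for which no such $z$ exists.

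*Multiplicative case.* Here $U$ is a closed simplex with vertices $\delta_a$, and $S(u,v,w)$ says that $w$ lies strictly between $u$ and $v$. We have $u(a)>0$ if and only if $u=\delta_a$ or $\exists z\,S(\delta_a,z,u)$. A triple $(u,a,b)$ with $u(a),u(b)>0$ will represent the number $u(a)/u(b)$.

For such a triple with $a\ne b$, the restriction of $u$ to $\{a,b\}$ is definable. It is the unique $w$ with $S(\delta_a,\delta_b,w)$ such that either $w=u$, or $S(w,z,u)$ for some $z$ with $z(a)=z(b)=0$. Comparing restrictions defines $u(a)/u(b)=v(a)/v(b)$. Taking $v=\mathbf 1$ defines $u(a)=u(b)$.

For disjoint sets $\{a,b\}$ and $\{c,c'\}$, we have $u(a)/u(b)=v(c)/v(c')$ if and only if some positive $w$ satisfies
$$\frac{w(a)}{w(b)}=\frac{u(a)}{u(b)},\qquad\frac{w(c)}{w(c')}=\frac{v(c)}{v(c')},\qquad w(a)=w(c),\qquad w(b)=w(c').$$
Arbitrary pairs can be compared through a third pair disjoint from both, since $n\ge6$. Thus equality of numbers is definable.

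Multiplication is given by $\frac{w(a)}{w(b)}\cdot\frac{w(b)}{w(c)}=\frac{w(a)}{w(c)}$. Finally, $r+s=t$ if and only if there are distinct $a,b,c$ and elements $u,v,w$ with $S(u,v,w)$ such that
$$u(c)=v(b)=0,\qquad w(b)=w(c),\qquad\frac{u(a)}{u(b)}=r,\qquad\frac{v(a)}{v(c)}=s,\qquad\frac{w(a)}{w(b)}=t.$$
Indeed, on the coordinates $a,b,c$, these conditions say that the equation $u+v=w$ is a multiple of $(r,1,0)+(s,0,1)=(t,1,1)$. ∎

### 4.5 Reading binary relations

So far, elements of the structure have only been used as row indices. To evaluate $R(a,b)$, we must locate the column with index $b$. This is why codes were chosen positive.

**Lemma 10.** *There is a constant $c_0$ such that the following holds whenever $j+c_0\le M$. For every binary $R$ and any two registers among $1,\dots,j$, some two-variable formula expresses $R(a,b)$ on all $j$-states that store only positive vectors and hold codes for $a$ and $b$ in these registers. It has bounded negation depth and is computable in time polynomial in $M$.*

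*Proof.* Lemmas 8 and 9 express $a=b\wedge R(a,a)$, so it suffices to express $a\ne b\wedge R(a,b)$. For an atom $\lambda(x,y)$, let
$$\begin{aligned}
\mathrm{Cell}_m(\lambda):={}&[\#y=m+1]\wedge\big(\mathrm{sh}(1,m)\vee\mathrm{sh}(n,1)\big)\\
&\wedge\Big(\lambda\vee\big(\mathrm{sh}(n,m+1)\wedge(\mathrm{sh}(1,m)\vee\mathrm{sh}(n-1,1))\big)\Big).
\end{aligned}$$
The first line says that the team consists of $m$ columns that are points at one element $a$, and one positive column $c$. We claim that the second line then holds if and only if $\lambda(a,c)$.

If $\lambda(a,c)$, split off the entry $(a,c)$. Conversely, the part satisfying the right disjunct splits exactly, in both rows and columns. Its column with $n-1$ nonzero entries must be $c$, and its remaining row must be $a$. So its entry $(a,c)$ is zero, and this entry has positive weight in the part satisfying $\lambda$. This proves the claim.

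Put $m=m_{j+1}$ and $m'=m_{j+2}$, and let $\mathrm{Link}_R$ be
$$\begin{aligned}
[\#y=n-(m+m'+1)]\vee\Big([\#y=m+m'+1]&\wedge\big(\mathrm{sh}(1,m')\vee\mathrm{Cell}_m(R(x,y))\big)\\
&\wedge\big(\mathrm{sh}(1,m)\vee\mathrm{Cell}_{m'}(x=y)\big)\Big).
\end{aligned}$$
Consider a $(j+2)$-state in which register $j+1$ holds a point at $a$, register $j+2$ holds a point at $b\ne a$, and all other columns are positive. The outer split selects exactly $m+m'+1$ columns. Each inner disjunction divides them into $m$ points at one element, $m'$ points at one element, and a positive column $c$. Since $m>m'$, the first two groups are the registers $j+1$ and $j+2$, respectively. By the claim, $\mathrm{Link}_R$ holds if and only if some positive column $c$ satisfies $R(a,c)$ and $b=c$.

The required formula is $\mathsf W_j\mathsf W_{j+1}(\eta\wedge\mathrm{Link}_R)$. Here $\eta$, obtained from Lemma 8, says that $a\ne b$ and that the two new registers hold points at $a$ and $b$. If this formula holds, then $a\ne b$ and $R(a,b)$. For the converse, write the two points into blank columns other than $b$. They are new because all vectors stored earlier are positive, and column $b$ remains positive. ∎

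### 4.6 The translation

**Lemma 11.** *There is a constant $c_1$ such that the following holds. Let $\psi$ be a formula of the monadic logic over a binary vocabulary, with its free variables assigned to tuples of registers among $1,\dots,j$, and let $M\ge j+c_1|\psi|$. There is a two-variable formula $\psi^*$ such that, in every $j$-state that stores only positive vectors and holds codes in the assigned registers, $\psi^*$ holds if and only if $\psi$ holds of the coded objects. It has negation depth $O(|\psi|)$ and is computable in time polynomial in $M$.*

*Proof.* Write $\psi$ using $\neg$, $\wedge$ and $\exists$. Atoms are handled by Lemmas 8–10, and $\neg$ and $\wedge$ are translated by $\sim$ and $\wedge$.

Suppose that $\psi=\exists v\,\theta$, where $v$ is an element or function variable whose codes have $r\le4$ components. Assign $v$ to the registers $j+1,\dots,j+r$ and put
$$\psi^*:=\mathsf W_j\cdots\mathsf W_{j+r-1}(\gamma\wedge\theta^*),$$
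where $\gamma$ says that these registers hold a code. By Lemma 7, every witness leaves the earlier registers intact, and by $\gamma$ it adds a code, whose components are positive. By Lemma 9(1), every value of $v$ has a code that can be written. The claim follows by induction.

Each subformula is translated once, and each symbol contributes polynomial size and bounded negation depth. ∎

*Proof of Theorem 5.* Apply Lemma 11 with $j=0$ and $M=c_1|\psi|$, and take the sentence $\forall x\forall y\,\psi^*$. Up to scaling, the two quantifiers produce the all-ones matrix, which is the $0$-state. ∎

It remains to handle small structures.

**Lemma 12.** *Every finite structure of a binary vocabulary is defined up to isomorphism by a sentence of $\mathrm{FO}^2(\approx,\sim)$ and by a sentence of $\mathrm{FO}^2(\perp\!\!\!\perp_{\mathrm c},\sim)$.*

*Proof.* Let the universe be $\{1,\dots,s\}$, and let $\mathrm{tp}_{ij}(x,y)$ be the conjunction of all literals true of $(i,j)$. The *degree* of a row or column is its number of nonzero entries. By exactness,
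$$[\#x=r]\wedge\big(\mathrm{sh}(1,d_1)\vee\dots\vee\mathrm{sh}(1,d_r)\big)$$
says that the degrees of the nonzero rows form the multiset $\{d_1,\dots,d_r\}$. Columns are treated likewise, and the empty multiset is described by $\neg x=x$.

Let $D$ say that the row degrees and the column degrees both form the multiset $\{1,\dots,s\}$. Let $D_{ij}$ say the same after the row degree $s+1-i$ and the column degree $j$ have been lowered by one, with zeros discarded. Take the sentence
$$\forall x[\#x=s]\wedge\exists x\exists y\Big(D\wedge\bigwedge_{i\le j}\big((\mathrm{sh}(1,1)\wedge\mathrm{tp}_{ij})\vee D_{ij}\big)\Big).$$
In the given structure, any team with support $\{(i,j):i\le j\}$ is a witness.

Conversely, take a witness in any structure. Let $a_i$ be its row of degree $s+1-i$, and $b_j$ its column of degree $j$. The conjunct for $(i,j)$ deletes one entry, and the new degrees show that this entry is $(a_i,b_j)$. Hence $\mathrm{tp}_{ij}(a_i,b_j)$ holds. For $i=j$ this gives $a_i=b_i$, so $i\mapsto a_i$ is an isomorphism. ∎

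*Proof of Theorem 4.* Let $\psi$ be an $\mathrm{SO}$-sentence or, in the multiplicative case, a monadic $\mathrm{SO}_{\mathbb R}(+,\times)$-sentence. Proposition 3 and Theorem 5 give a two-variable sentence $\phi$ that agrees with $\psi$ when $n>n_0$. Take the Boolean disjunction of $\phi\wedge\forall x\,{\sim}[\#x\le n_0]$ with the sentences of Lemma 12 for the finitely many isomorphism types of models of $\psi$ of size at most $n_0$. This sentence is equivalent to $\psi$ and computable from it.

Conversely, by Lemma 1 and (R1), every sentence of $\mathrm{FO}(\approx,\sim)$ defines a class in $\mathsf{PH}$. It is therefore equivalent to an $\mathrm{SO}$-sentence. ∎

## 5 Entropy atoms and a comparison of the atoms

The entropy atom $\mathrm H(\mathbf x)=\mathrm H(\mathbf y)$ of [11] says that $\mathbf x$ and $\mathbf y$ have the same Shannon entropy in the normalised team. Like the other atoms, it holds in the zero team.

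**Theorem 13.** *Over finite structures of a binary vocabulary, every $\mathrm{SO}$-sentence is equivalent to a sentence of $\mathrm{FO}^2(\mathrm H,\sim)$.*

*Proof.* The additive construction uses $\approx$ only inside $\mathrm{const}$ and $\mathrm{half}$, and it uses $\mathrm{half}$ only on teams with exactly two nonzero columns. Replace these formulas by
$$\begin{aligned}
\mathrm{const}(x)&:={\sim}\exists y\,{\sim}\big(\mathrm H(xy)=\mathrm H(y)\big),\\
\mathrm{half}&:={\sim}\exists x\big(\mathrm H(x)=\mathrm H(y)\wedge[\#x=2]\wedge(\mathrm{sh}(1,1)\vee\mathrm{sh}(1,2))\big).
\end{aligned}$$
The first holds if $x$ is constant. Otherwise a constant $y$ refutes it.

For the second, let the normalised column sums be $p\le1-p$. If $p<\frac12$, the matrix with rows $(0,p)$ and $(p,1-2p)$ is a witness for the existential quantifier. If $p=\frac12$, both row sums of a witness would be $\frac12$. Its row of degree one would then exhaust a column, so the other row could not have degree two. ∎

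Marginal identity is definable from independence when the number of variables is unrestricted [10]. This fails for two variables, which is why Section 4 needed two cases.

**Proposition 14.** *The atom $x\approx y$ is not definable in $\mathrm{FO}^2(\perp\!\!\!\perp_{\mathrm c},\sim)$.*

*Proof.* We show by induction that every formula of this logic is invariant under multiplying a row or a column by a positive number. The atom $x\approx y$ is not.

A literal depends only on the support of the team. An independence atom in $x,y$ either depends only on the support or is equivalent to $x\perp\!\!\!\perp y$, which says that the rank is at most one. The connectives preserve invariance.

A formula $\exists y\phi$ or $\forall y\phi$ depends only on the row sums, and by induction it is invariant under scaling rows. Hence it depends only on the set of nonzero rows, and is also invariant under scaling columns. Quantification of $x$ is symmetric. ∎

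## 6 Lower bounds on negation depth

Our translation uses deeply nested negations. We now show that no translation with boundedly many variables can avoid this. The results of this section need no complexity-theoretic assumptions.

**Theorem 15.** *For all $k$ and $d$, some sentence of $\mathrm{FO}^2(\approx,\sim)$ over the empty vocabulary is not equivalent to any sentence of $\mathrm{FO}^k(\approx,\sim)$ of negation depth at most $d$.*

*Proof.* Number the sentences over the empty vocabulary by reading their strings as numerals, so that a sentence with number $n$ has length $O(\log n)$. Let $K$ contain the $n$-element sets for which $n$ is the number of a sentence of $\mathrm{FO}^k(\approx,\sim)$ that has negation depth at most $d$ and is false in an $n$-element set.

By Lemma 1, membership in $K$ reduces, in time polynomial in $n$, to the falsity of an additive sentence with $d+1$ quantifier blocks. So $K\in\mathsf{PH}$ by (R1), and $K$ is definable in $\mathrm{FO}^2(\approx,\sim)$ by Theorem 4. On the other hand, a $k$-variable sentence of negation depth at most $d$ with number $n$ disagrees with $K$ on the $n$-element set. ∎

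For independence atoms we obtain a quantitative bound for open formulas. For each fixed $k\ge2$, it determines the negation depth needed for $\phi_e$ up to a constant factor.

**Theorem 16.** *For every $e\ge1$ there is a formula $\phi_e\in\mathrm{FO}^2(\perp\!\!\!\perp_{\mathrm c},\sim)$ over the empty vocabulary, of negation depth $O(e)$, such that every equivalent formula of $\mathrm{FO}^k(\approx,\perp\!\!\!\perp_{\mathrm c},\sim)$ of negation depth $d$ satisfies*
$$k(d+1)\ge e.$$

*Proof.* Let $D=2^{n^e}$. Lemma 2, applied to $T(r)=r^2$, gives an $\mathrm{MSO}(+,\times)$-formula $\psi_e(f,a,b)$ with $O(e)$ symbols that expresses $f(b)=f(a)^D$. Assign $f$ to registers $1$–$4$, and $a,b$ to registers $5,6$. Let $\phi_e=\psi_e^*$ be given by Lemma 11.

Take $n>n_0$ and distinct elements $o,o',a,b,c$. For $(s,t)\in(0,1)^2$, let $u$ have the values $s,t,\frac12$ at $a,b,c$ and the value $1$ elsewhere. Let $\mathbb X_{s,t}$ be the matrix that holds
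$$u,\quad\mathbf 1-\tfrac12\delta_c,\quad\mathbf 1-\tfrac12\delta_o,\quad\mathbf 1-\tfrac12\delta_{o'},\quad\mathbf 1-\tfrac12\delta_a,\quad\mathbf 1-\tfrac12\delta_b$$
in fixed disjoint sets of $m_1,\dots,m_6$ columns and is blank elsewhere. These six vectors and $\mathbf 1$ are distinct and have maximum $1$, so they are pairwise inequivalent. Thus $\mathbb X_{s,t}$ is a $6$-state. Its entries are affine in $(s,t)$, and it codes a function with $f(a)=s$ and $f(b)=t$. Hence it satisfies $\phi_e$ exactly on the curve
$$\Gamma=\{(s,s^D):0<s<1\}.$$

Let $\phi$ be an equivalent formula with $k$ variables and negation depth $d$. By locality and Lemma 1, $\Gamma$ has a definition with $d+1$ blocks of $O(n^k)$ variables and polynomials of degree at most two. By (R3), it has a quantifier-free definition with polynomials of degree $2^{O(n^{k(d+1)})}$, where the constant depends only on $\phi$.

Since $\Gamma$ has empty interior, each of its points is a zero of one of the nonzero polynomials in this definition. One of them, say $P$, vanishes at infinitely many points of $\Gamma$. Then $P(s,s^D)=0$ identically, so $t-s^D$ divides $P$ and $\deg P\ge D$. Thus $n^e=O(n^{k(d+1)})$ as $n\to\infty$. ∎

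**Corollary 17.** *Let $k\ge2$ and $d\ge0$. Each of $\mathrm{FO}^k(\approx,\sim)$ and $\mathrm{FO}^k(\perp\!\!\!\perp_{\mathrm c},\sim)$ contains a formula of negation depth $d+1$ that has no equivalent of negation depth at most $d$ in the same logic.*

*Proof.* Otherwise, the formulas of depth at most $d$ would be closed under $\sim$, up to equivalence on teams over $\{x_1,\dots,x_k\}$. They are closed under the other connectives and the quantifiers, so every formula would have an equivalent of depth at most $d$. For independence atoms this contradicts Theorem 16. For marginal identity atoms it contradicts Theorem 15, after universally quantifying any free variables. ∎

## 7 Complexity of model checking, satisfiability and validity

The problem $\mathsf{MC}(L)$ takes a sentence of $L$ and a finite structure, and asks whether the sentence is true. The next theorem shows that the lower bound of [11, Thm. 25] holds with two variables.

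**Theorem 18.** *Fix $k\ge2$.*

1. *$\mathsf{MC}(\mathrm{FO}^k(\approx,\sim))$ is $\mathsf{AEXPTIME}[\mathrm{poly}]$-complete.*
2. *$\mathsf{MC}(\mathrm{FO}^k(\perp\!\!\!\perp_{\mathrm c},\sim))$ is polynomial-time equivalent to the first-order theory of the real field. It is $\mathsf{AEXPTIME}[\mathrm{poly}]$-hard and belongs to $\mathsf{EXPSPACE}$.*

*The lower bounds hold over the empty vocabulary.*

*Proof.* Lemma 1 reduces the two problems in polynomial time to the additive theory of the reals and to the theory of the real field, respectively. The upper bounds follow from (R2).

Truth of alternating dependency quantified Boolean formulas is $\mathsf{AEXPTIME}[\mathrm{poly}]$-complete [13]. These formulas quantify over Boolean functions and propositions. Using two distinct elements as truth values, we can rewrite one in polynomial time as an $\mathrm{SO}$-sentence over the empty vocabulary that has the same truth value on every set with at least two elements. Apply Proposition 3 and Theorem 5, and output the resulting two-variable sentence together with a set of $n_0+1$ elements. This gives hardness for both logics.

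Finally, a sentence about the real field can be read as a monadic $\mathrm{SO}_{\mathbb R}(+,\times)$-sentence with nullary function variables, since order and the constants $0,1$ are definable. The same two steps reduce it to $\mathsf{MC}(\mathrm{FO}^2(\perp\!\!\!\perp_{\mathrm c},\sim))$. ∎

Similarly, [11, Thm. 26] holds with two variables. Satisfiability and validity refer here to nonzero teams over finite structures.

**Corollary 19.** *For both $\mathrm{FO}^2(\approx,\sim)$ and $\mathrm{FO}^2(\perp\!\!\!\perp_{\mathrm c},\sim)$, satisfiability is $\mathsf{RE}$-complete and validity is $\mathsf{coRE}$-complete under computable reductions, even with a single binary relation.*

*Proof.* For the upper bound on satisfiability, enumerate the finite structures and apply Lemma 1 and (R2). For the lower bound, combine Theorem 4 with Trakhtenbrot's theorem [21], by which finite satisfiability of first-order sentences with one binary relation is $\mathsf{RE}$-complete. The claims on validity follow by applying $\sim$. ∎

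## 8 Conclusion

Over binary vocabularies, two variables and the Boolean negation let each of the three probabilistic atoms express every second-order sentence. For marginal identity this gives an exact characterisation, and the number of variables can be traded completely for negation depth.

For independence atoms, we have not shown that two variables give every sentence of $\mathrm{FO}(\perp\!\!\!\perp_{\mathrm c},\sim)$. Meiburg [17, Thm. 3] proved that truth of real sentences with a fixed number of quantifier blocks lies in the counting hierarchy $\mathsf{CH}$. By Lemma 1 and Theorem 4, a sentence over a binary vocabulary that needs more than two variables would therefore separate $\mathsf{PH}$ from $\mathsf{CH}$. It also remains open whether the negation-depth hierarchy of $\mathrm{FO}^k(\perp\!\!\!\perp_{\mathrm c},\sim)$ is infinite for sentences.

## References

1. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
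2. Ben-Or, M., Kozen, D., Reif, J.: The complexity of elementary algebra and geometry. J. Comput. Syst. Sci. **32**(2), 251–264 (1986)
3. Berman, L.: The complexity of logical theories. Theor. Comput. Sci. **11**, 71–77 (1980)
4. Bläser, M., Dörfler, J., Liśkiewicz, M., van der Zander, B.: The existential theory of the reals with summation operators. In: ISAAC. LIPIcs, vol. 322 (2024)
5. Cucker, F.: $\mathrm P_{\mathbb R}\ne\mathrm{NC}_{\mathbb R}$. J. Complex. **8**(3), 230–238 (1992)
6. Davenport, J.H., Heintz, J.: Real quantifier elimination is doubly exponential. J. Symb. Comput. **5**, 29–35 (1988)
7. Durand, A., Hannula, M., Kontinen, J., Meier, A., Virtema, J.: Probabilistic team semantics. In: FoIKS. LNCS, vol. 10833, pp. 186–206 (2018)
8. Fagin, R.: Generalized first-order spectra and polynomial-time recognizable sets. In: Complexity of Computation. SIAM–AMS Proc., vol. 7, pp. 43–73 (1974)
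9. Fischer, M.J., Rabin, M.O.: Super-exponential complexity of Presburger arithmetic. In: Complexity of Computation. SIAM–AMS Proc., vol. 7, pp. 27–41 (1974)
10. Hannula, M., Hirvonen, Å., Kontinen, J., Kulikov, V., Virtema, J.: Facets of distribution identities in probabilistic team semantics. In: JELIA. LNCS, vol. 11468, pp. 304–320 (2019). arXiv:1812.05873
11. Hannula, M., Hirvonen, M., Kontinen, J., Mahmood, Y., Meier, A., Virtema, J.: Logics with probabilistic team semantics and the Boolean negation. In: JELIA, pp. 665–680 (2023). Numbering follows the full version, arXiv:2306.00420
12. Hannula, M., Kontinen, J., Van den Bussche, J., Virtema, J.: Descriptive complexity of real computation and probabilistic independence logic. In: LICS, pp. 550–563 (2020)
13. Hannula, M., Kontinen, J., Lück, M., Virtema, J.: On quantified propositional logics and the exponential time hierarchy. In: GandALF. EPTCS, vol. 226, pp. 198–212 (2016)
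14. Hannula, M., Virtema, J.: Tractability frontiers in probabilistic team semantics and existential second-order logic over the reals. Ann. Pure Appl. Log. **173**(10), 103108 (2022)
15. Kontinen, J., Nurmi, V.: Team logic and second-order logic. Fundam. Informaticae **106**(2–4), 259–272 (2011)
16. Lück, M.: On the complexity of team logic and its two-variable fragment. In: MFCS. LIPIcs, vol. 117 (2018)
17. Meiburg, A.: $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514 (2026)
18. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. J. Symb. Comput. **13**(3), 255–352 (1992)
19. Sontag, E.D.: Real addition and the polynomial hierarchy. Inf. Process. Lett. **20**(3), 115–120 (1985)
20. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. **3**(1), 1–22 (1976)
21. Trakhtenbrot, B.A.: The impossibility of an algorithm for the decision problem on finite classes. Dokl. Akad. Nauk SSSR **70**, 569–572 (1950)
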